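# Coupling Proofs Can Require Unbounded Hoisting

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic ×pRHL of Barthe, Grégoire, Hsu and Strub proves convergence of a probabilistic process by building a product program whose two runs may advance at different speeds. Its authors leave open whether the logic is complete with respect to hoisting random samplings out of loops. We give a convergent random walk for which no bounded amount of hoisting is enough.

The walk lives on a solvable group with two generators. Our results hold for every finitely supported, lazy, generating step distribution without drift, and so for the lazy simple random walk on every Cayley graph of this group. Two runs started $n$ positions apart are within total variation distance $O(nT^{-1/8})$ after $T$ steps. Yet every coupling that samples at most $w$ steps ahead meets with probability at most $e^{-\Omega(n/w)}$, however it schedules the runs and however long it continues. The restriction to bounded windows is necessary. If samplings are hoisted in blocks of nondecreasing length, then ×pRHL, given expressions for the required couplings, proves convergence exactly when the block lengths are unbounded.

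## 1. Introduction

If a countable Markov chain forgets its initial state in total variation, then two copies of it can be coupled so that they meet [13]. Such a coupling may depend on entire trajectories. The couplings used in proofs are usually assembled one sampling at a time.

Barthe, Grégoire, Hsu and Strub [4] formalize this style of proof in the logic ×pRHL. A derivation yields a product program, and the probability that its two outputs differ bounds the total variation distance. Their loop rule can pause one run while the other advances, which captures examples of shift couplings [1].

They point out two possible limits [4, §3.3]. First, causal couplings are exponentially slow for some rapidly mixing chains [18]. This limit concerns speed only, since independent runs of a finite ergodic chain do eventually meet. Second, the logic may be incomplete with respect to hoisting samplings out of loops. Hoisting is a natural way to strengthen it: after strip-mining a loop and drawing the samples of each strip at once, a proof can couple whole blocks of steps.

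We show that asynchrony and bounded hoisting together can fail to prove convergence at any rate. The example is a lamplighter that keeps a log. It has a head $x\in\mathbb Z$, a tape $a$ of bits, and a matrix $A$ of bits.

```
x ← n;  a ← 0;  A ← 0;
for i = 1 to T do
    r ←$ {stay, left, right, flip};
    if r = left  then x ← x − 1;
    if r = right then x ← x + 1;
    if r = flip  then (A[·,x] ← A[·,x] ⊕ a;  a[x] ← ¬a[x]);
return (x, a, A)
```

A coupling can make the two heads and the two tapes agree. The difficulty lies in the logs. To repair an entry far from the diagonal, the coupling must again let the heads or tapes disagree across a long distance. We prove that doing so tends to corrupt entries even farther from the diagonal.

**Summary of contributions.** The program is a random walk on a group $G$. The following results hold for every step distribution on $G$ that is finitely supported, lazy, generating and without drift (Definition 7). The two runs start with blank tapes and logs, and with heads $n\ge1$ cells apart.

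- The total variation distance after $T$ steps is $O(nT^{-1/8})$ (Theorem 8).
- Every asynchronous coupling that samples at most $w$ steps ahead meets with probability at most $e^{-\Omega(n/w)}$ (Theorem 11). In particular, no Cayley graph of $G$ admits successful Markovian couplings of its lazy simple random walk from all pairs of states.
- For programs that hoist within a window of $w$ steps, every bound certified by ×pRHL is at least $1-e^{-\Omega(n/w)}$, for all $T$ (Corollary 12).
- Hoisting in blocks whose lengths tend to infinity, however slowly, lets ×pRHL prove convergence, provided its expressions can describe the couplings used (Theorem 13).

## 2. Preliminaries

Let $\mu$ be a finitely supported distribution on a group. The *$\mu$-walk from $g$* is the sequence $gr_1\cdots r_i$, where the *increments* $r_1,r_2,\dots$ are independent with law $\mu$. Its law at time $T$ is written $g\mu^{*T}$. We write $\mathrm{TV}$ for total variation distance.

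We consider couplings that draw the increments of two walks gradually. The *prefix* of a walk is the largest $i$ such that $r_1,\dots,r_i$ have all been drawn, and its *current state* is $gr_1\cdots r_i$. Given a *window* $w\ge1$, a set of indices is *available* if its members are undrawn and lie in $\{i+1,\dots,i+w\}$.

**Definition 1.** A *$w$-coupling* of two $\mu$-walks proceeds in rounds. Let $\mathcal F_t$ be the history after $t$ rounds, including any auxiliary randomness. Based on $\mathcal F_t$, the coupling chooses an available set $I$ for the first walk and an available set $I'$ for the second. Either may be empty. It then draws these increments from any joint distribution with marginals $\mu^{\otimes I}$ and $\mu^{\otimes I'}$.

The walks *meet* if at some time their current states are equal and neither has drawn beyond its prefix. The two prefixes need not be equal.

Markovian, or causal, couplings are $1$-couplings in which neither walk is ever paused. In any $w$-coupling, a prefix grows by at most $w$ per round.

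Increments that are never drawn are filled in independently at the end, so each walk has an infinite trajectory. The only fact we need about the coupling is that it cannot bias the future of a single walk.

**Lemma 2.** *Let $\sigma$ be a stopping time of a $w$-coupling. On $\{\sigma<\infty\}$, given $\mathcal F_\sigma$, the undrawn increments of either one of the walks are independent with law $\mu$. In particular, after $w$ further steps from its current state, that walk continues as a fresh $\mu$-walk.*

*Proof.* Fix values $v_i$ for finitely many indices $i$. Let $Z_t$ be the product, over these indices, of $\mathbf 1[r_i=v_i]$ if $r_i$ has been drawn by time $t$, and of $\mu(v_i)$ otherwise. By Definition 1, $Z_t$ is a bounded martingale. Its limit is the probability, given $\mathcal F_\infty$, that $r_i=v_i$ for all these indices. By optional stopping, the same probability given $\mathcal F_\sigma$ is $Z_\sigma$. ∎

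We also use the gambler's ruin bound. Consider a nonconstant random walk on $\mathbb Z$ with mean-zero steps of size at most $\rho$, started at $p>L$. For $U>L$, optional stopping gives

$$\Pr\big[\text{it enters }[U,\infty)\text{ before }(-\infty,L]\big]\le\frac{p-L+\rho}{U-L}.\tag{1}$$

## 3. Product Programs

### 3.1 Certified Distance

We use the language, proof rules and program equivalences of [4, §3]. Judgments have the form
$$\{\Phi\}\ c_1\sim c_2\ \{\Psi\}\leadsto c,$$
where $c_1$ and $c_2$ act on the two disjoint parts of a memory $m=m_1\uplus m_2$. By the soundness theorem of [4], if the judgment is derivable and $m\models\Phi$, then $[\![c]\!]_m$ is a coupling of $[\![c_1]\!]_{m_1}$ and $[\![c_2]\!]_{m_2}$ supported on $\Psi$. Each side has a designated output variable.

**Definition 3.** The *certified distance* of $c_1$ and $c_2$ at $m$ is the infimum of $\Pr_{[\![c]\!]_m}[\text{the outputs differ}]$ over all derivable judgments $\{\Phi\}\ c_1\sim c_2\ \{\Psi\}\leadsto c$ with $m\models\Phi$.

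Every bound on total variation obtained by the method of [4, §3.4] is at least the certified distance. Our lower bounds allow arbitrary assertions, expressions and distribution expressions.

### 3.2 Derivations as Strategies

The *sampling tree* $\mathcal T(c,m)$ is defined by running $c$ from $m$, treating samplings from point masses as deterministic steps.

- If the run halts without sampling, the tree is a leaf labelled by the final memory.
- If the run aborts or diverges without sampling, the tree is a leaf $\bot$.
- Otherwise the root carries the distribution of the first sampling, and has one subtree for each outcome.

Trees may be infinite. Sequential composition grafts trees onto leaves.

Consider the following one-player game on pairs of trees. A *move* replaces the pair by a random pair. Each side either stays as it is with certainty, or passes to a subtree with the distribution given at its root. The player chooses the joint distribution, and wins on reaching two leaves with equal outputs.

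Let $\mathrm{val}_j$ be the supremum of the winning probabilities with $j$ moves, and let $\mathrm{val}=\sup_j\mathrm{val}_j$. By monotone convergence, no move increases the expectation of $\mathrm{val}$.

**Lemma 4.** *If $\{\Phi\}\ c_1\sim c_2\ \{\Psi\}\leadsto c$ is derivable and $m\models\Phi$, then*
$$\Pr_{[\![c]\!]_m}[\text{the outputs agree}]\le \mathrm{val}\big(\mathcal T(c_1,m_1),\mathcal T(c_2,m_2)\big).$$

*Proof.* Write $V(d_1,d_2)(m)=\mathrm{val}(\mathcal T(d_1,m_1),\mathcal T(d_2,m_2))$. We prove by induction on the derivation that
$$\mathbb E_{[\![c]\!]_m}\big[V(d_1,d_2)\big]\le V(c_1;d_1,\ c_2;d_2)(m)$$
for all $m\models\Phi$ and all continuations $d_1,d_2$ that avoid the fresh loop counters introduced in the derivation. The lemma is the case $d_1=d_2=\mathbf{skip}$.

The rules [Conseq], [False], [Case] and [Assg] are immediate. The rule [Rand] performs one move. For [Seq], apply the induction hypothesis twice, using soundness to obtain the intermediate assertion.

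For [Struct], each equivalence $\Phi\vdash c\equiv c'$ gives $\mathcal T(c,m)=\mathcal T(c',m)$ for $m\models\Phi$. Indeed, the axioms only remove trivial instructions, resolve known guards and unroll loops, and the congruence rules graft equal trees. Equal trees also have equal output distributions.

For [While], let $W_i=\mathbf{while}\ e_i\ \mathbf{do}\ b_i$ be the two loops, and put $F=V(W_1;d_1,\ W_2;d_2)$. Running up to $k_i$ guarded iterations of $b_i$ before $W_i$ leaves the tree unchanged, apart from the fresh counter. So does running $b_i$ once when $e_i$ holds. The induction hypotheses for the three premises therefore show that an iteration of the product loop does not increase the expectation of $F$. They apply at every iteration because the invariant is preserved.

When the product loop exits, both guards are false, so $F=V(d_1,d_2)$. Since $F\ge0$, the runs that exit within $j$ iterations contribute at most $F(m)$ to the expectation. Let $j\to\infty$. ∎

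### 3.3 Hoisting

**Definition 5.** A program with its initial memory *implements $T$ steps of the $\mu$-walk from $g$ with window $w$* if:

- each nontrivial sampling draws $(r_i)_{i\in I}$ from $\mu^{\otimes I}$, for an available set $I$ determined by earlier outcomes; and
- every run halts, having drawn exactly $r_1,\dots,r_T$, with output $gr_1\cdots r_T$.

This allows any control flow, and any merging or reordering of samplings within the window. The basic example strip-mines the loop into blocks of lengths $w_1,\dots,w_N$ and hoists the samplings out of each block. We call it $\mathsf{walk}(w_1,\dots,w_N)$.

```
for j = 1 to N do
    (r_1, …, r_{w_j}) ←$ μ × ⋯ × μ;
    g ← g · r_1 ⋯ r_{w_j};
return g
```

It implements $\sum_jw_j$ steps with window $\max_jw_j$.

**Proposition 6.** *Suppose that every $w$-coupling of the $\mu$-walks from $g$ and $g'$ meets with probability at most $p$. Then any two implementations of these walks with window $w$ have certified distance at least $1-p$.*

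*Proof.* A strategy on the two sampling trees is a $w$-coupling, and a win is a meeting. By Lemma 4, the outputs of any derivable product agree with probability at most $p$. By soundness, the product terminates with probability one. ∎

## 4. A Lamplighter with a Log

### 4.1 The Group

A *tape* is a finitely supported function $a:\mathbb Z\to\mathbb F_2$. A *log* is a finitely supported function $A:\mathbb Z^2\to\mathbb F_2$. Put $(a\otimes b)(i,j)=a(i)b(j)$, and let $S$ be the shift given by $(Sa)(i)=a(i-1)$ and $(SA)(i,j)=A(i-1,j-1)$. Triples consisting of a head position, a tape and a log form a group under

$$(x,a,A)(x',a',A')=\big(x+x',\ a+S^xa',\ A+S^xA'+a\otimes S^xa'\big).\tag{2}$$

Let $o_n=(n,0,0)$, and let $f=(0,\mathbf 1_{\{0\}},0)$. We define $G$ as the subgroup generated by $o_1$ and $f$. Right multiplication by $o_{\pm1}$ moves the head, and right multiplication by $f$ is the instruction `flip`. Note that $f^4=1$.

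Let $G_1$ consist of the elements of $G$ with head $0$, let $G_2$ consist of those with head $0$ and tape $0$, and let $G_3=\{1\}$. These subgroups are normal. By (2), for $i=1,2$ the group $G_i/G_{i+1}$ has exponent $2$ and is central in $G_1/G_{i+1}$. In particular, $G$ is solvable.

**Definition 7.** A distribution $\mu$ on $G$ is *admissible* if its support is finite, contains $1$ and generates $G$ as a semigroup, and its head displacement has mean zero.

The program of §1 uses the uniform distribution on $\{1,o_{-1},o_1,f\}$, which is admissible. So is the step distribution of the lazy simple random walk for any finite symmetric generating set.

From now on $\mu$ is admissible, and all constants depend only on $\mu$. Fix an integer $\rho\ge1$ such that every $(x,a,A)$ in the support of $\mu$ has
$$|x|\le\rho,\qquad \operatorname{supp}a\subseteq[-\rho,\rho],\qquad \operatorname{supp}A\subseteq[-\rho,\rho]^2.$$
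By (2), a product of at most $j$ increments satisfies the same conditions with $j\rho$ in place of $\rho$.

### 4.2 Convergence

We prove convergence by the entropy method [16], using a standard passage from entropy to total variation (see [6]). Let $|g|$ be the least length of a word over $\operatorname{supp}\mu$ with product $g$. Then $|o_n|=O(n)$ for $n\ge1$.

**Theorem 8.** *For admissible $\mu$, there is a constant $C$ such that for all $g,g'\in G$ and $T\ge1$,*
$$\mathrm{TV}(g\mu^{*T},g'\mu^{*T})\le C\,|g^{-1}g'|\,T^{-1/8}.$$

*Proof.* We first show that the entropy $H_T$ of $\mu^{*T}$ is $O(T^{3/4})$.

Put $L=\lceil T^{1/4}\rceil$. Cut the first $T$ steps into pieces, ending a piece as soon as the head is at distance at least $L$ from where that piece began. Let $Q$ be the number of pieces. The head is a martingale, so the squared displacements of the pieces have expected sum at most $\rho^2T$. Hence $\mathbb E Q\le1+\rho^2T/L^2$. The largest distance $R$ of the head from $0$ satisfies $\mathbb ER\le2\rho\sqrt T$, by Doob's inequality.

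Consider the product of the increments in one piece. Its head and the support of its tape lie in $[-L-\rho,L+\rho]$, and its log is supported in the square of this interval. Its head and tape can thus be written with $O(L)$ bits. By (2), these data for all pieces determine the final head, the final tape, and every final log entry $(i,j)$ with $|i-j|>2(L+\rho)$.

The other log entries vanish unless $|i|\le R+\rho$, so they take $O(L(R+\rho))$ bits. Writing $Q$ and $R$ in unary first, we obtain a prefix-free description of the final state. Its expected length is $O(T/L+L\sqrt T)=O(T^{3/4})$, which bounds $H_T$.

The mutual information between $r_1$ and $r_1\cdots r_{T+1}$ is
$$H_{T+1}-H_T=\sum_s\mu(s)\,\mathrm{KL}\big(s\mu^{*T}\,\big\|\,\mu^{*(T+1)}\big).$$
It is nonincreasing in $T$ by data processing, so it is at most $H_T/T=O(T^{-1/4})$. Pinsker's inequality gives $\mathrm{TV}(s\mu^{*T},\mu^{*(T+1)})=O(T^{-1/8})$ for each $s\in\operatorname{supp}\mu$, including $s=1$. Therefore $\mathrm{TV}(s\mu^{*T},\mu^{*T})=O(T^{-1/8})$. Left invariance and the triangle inequality finish the proof. ∎

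## 5. Application: Bounded Hoisting

We now show that bounded windows cannot witness this convergence. We attach a size to the disagreement between two states and prove that it tends to grow. Every unlikely event in the argument concerns a single walk, so the choice of coupling cannot make it likely.

### 5.1 A Walk Rarely Writes a Given Pattern

Say that a head has *crossed* an interval $J$ once it has been at a position $\le\min J$ and at a position $\ge\max J$, in either order.

**Lemma 9.** *There is a function $\varepsilon(\lambda)$, tending to $0$ as $\lambda\to\infty$, with the following property. Let $J$ be an integer interval with $\max J-\min J\ge\lambda/2$. Let $\max J-25\lambda\le L<\min J$, and let $\pi:J\to\mathbb F_2$. For the $\mu$-walk from any state, the following event has probability at most $\varepsilon(\lambda)$: at some time before the head first enters $(-\infty,L]$, the head has crossed $J$ and the tape equals $\pi$ on $J$. The same holds with left and right exchanged.*

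*Proof.* We may assume that $\lambda$ is a large integer. By admissibility, there are $\ell$ and $\eta>0$ such that $\mu^{*\ell}$ gives mass at least $\eta$ to both $1$ and $f$. Put $D=\ell\rho$. Cut the walk into segments of $\ell$ steps, and call the times $0,\ell,2\ell,\dots$ *checkpoints*.

We can generate the segments so that each is independently *special* with probability $2\eta$, and a special segment has product $1$ or $f$ according to a fair bit. Let $\mathcal G$ record which segments are special, together with the products of the others. Then $\mathcal G$ determines the head at every checkpoint. Given $\mathcal G$, at any fixed checkpoint, the tape bits are independent and uniform in the cells at which a completed special segment began.

Choose $q=\lfloor\lambda/(2D)\rfloor-2$ disjoint intervals of $D$ cells inside $J^\circ=[\min J+D,\max J-D]$. Observed at checkpoints, the head is a nonconstant mean-zero walk with steps of size at most $D$. It cannot jump over any of these intervals, and almost surely it visits them all. *Mark* the segment that follows the first visit to each interval. By the strong Markov property, the number of marked special segments is binomial with parameters $q$ and $2\eta$. It is at least $\eta q$, except on a $\mathcal G$-measurable event of probability at most $e^{-2\eta^2q}$.

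Suppose that the event in the lemma first holds at time $i$, and let $i'$ be the last checkpoint strictly before $i$. Then:

- Step $i$ completes the crossing or changes the tape on $J$. So the head at time $i'$ lies in $(L,\max J+D]$.
- Every position up to time $i$ is within $D$ of the position at some checkpoint up to $i'$. So these checkpoints have crossed $J^\circ$, and all but at most one of the marked segments are complete at time $i'$.
- At time $i'$, the tape agrees with $\pi$ on $J$, except possibly in the $2D+1$ cells within distance $D$ of the head.

Outside the exceptional event, at least $\eta q-2D-2$ independent fair bits must therefore take prescribed values at time $i'$.

Let $Z$ count the checkpoints with head in $(L,\max J+D]$ that precede the first checkpoint with head at most $L$. It is determined by $\mathcal G$. From anywhere in this interval, the central limit theorem shows that the head is at most $L$ after $\lambda^2$ more segments, with probability bounded away from zero. Hence $\mathbb EZ=O(\lambda^2)$.

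A union bound over $i'$, conditional on $\mathcal G$, bounds the probability in the lemma by
$$e^{-2\eta^2q}+O(\lambda^2)\,2^{2D+2-\eta q},$$
which tends to $0$. The mirror statement has the same proof. ∎

### 5.2 The Size of a Disagreement

Fix a $w$-coupling and put $\kappa=w\rho$. For current states $(x,a,A)$ and $(y,b,B)$, define
$$\delta=a+b,\qquad\Gamma=A+B+b\otimes\delta.$$
The *hull* is the smallest interval containing $x$, $y$ and $\operatorname{supp}\delta$. Its *width* $h$ is the distance between its endpoints. The *size* of the pair of states is
$$M=\max\big(\{h\}\cup\{|i-j|:\Gamma(i,j)=1\}\big).$$
Equal states have size $0$, and the pair $(o_0,o_n)$ has size $n$.

In one round, the tapes change by vectors $\alpha$ and $\beta$, supported within distance $\kappa$ of $x$ and $y$ respectively. By (2), $A+B$ changes by $a\otimes\alpha+b\otimes\beta+\Xi$, where $\Xi$ is supported in $[x-\kappa,x+\kappa]^2\cup[y-\kappa,y+\kappa]^2$. Expanding over $\mathbb F_2$, the new values are

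$$\delta'=\delta+\alpha+\beta,\qquad\Gamma'=\Gamma+\delta\otimes\alpha+\beta\otimes\delta'+\Xi.\tag{3}$$

We record two consequences.

**(a)** In one round, an endpoint of the hull moves outward by at most $\kappa$ and inward by at most $2\kappa$. It can move inward only if some head starts the round within distance $\kappa$ of it.

**(b)** An entry $\Gamma(i,j)$ can change only if $|i-j|\le h+2\kappa$. So a round that starts with $h<M-2\kappa$ leaves $M$ unchanged.

Call the pair of states *exposed* if $h\ge M-2\kappa$. By (b), the size can change only from an exposed pair.

Choose an integer $K\ge6$ such that $12\,\varepsilon(\lambda)\le\frac12\cdot10^{-4}$ for all $\lambda\ge K$, and set
$$\lambda=K\kappa,\qquad k=20\lambda,\qquad M_*=2\cdot10^5\,k.$$
Each of these is a constant multiple of $w$.

**Lemma 10.** *Let $\sigma$ be a stopping time at which the pair is exposed and $M_\sigma\ge M_*$. Let $\tau$ be the first later time at which some endpoint of the hull is at distance at least $k$ from its position at time $\sigma$. Then the walks do not meet during $[\sigma,\tau]$, and*
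$$\mathbb E\big[e^{-M_\tau/(10\lambda)}\,\mathbf 1[\tau<\infty]\ \big|\ \mathcal F_\sigma\big]\le e^{-M_\sigma/(10\lambda)}.$$

*Proof.* Condition on $\mathcal F_\sigma$, and let the hull at time $\sigma$ be $[l,u]$. By (a), throughout $[\sigma,\tau]$ we have

$$M_t\ge h_t\ge u-l-2k-4\kappa\ge M_\sigma-3k>0.\tag{4}$$

So the walks do not meet. During this period both heads stay in the open interval $O=(l-k-\kappa,\ u+k+\kappa)$, including at the steps inside a round.

*Step 1: two unlikely events.* Call $(-\infty,l+2\lambda]$ the *left zone* and $[u-2\lambda,\infty)$ the *right zone*. Put
$$J_l=[l+\kappa,\ l+\lambda],\qquad J_u=[u-\lambda,\ u-\kappa].$$
The *forbidden patterns* on $J_l$ are the restrictions of $a_\sigma$, $b_\sigma$ and $a_\sigma+\Gamma_\sigma(u,\cdot)$. On $J_u$ they are the restrictions of $a_\sigma$, $b_\sigma$ and $a_\sigma+\Gamma_\sigma(l,\cdot)$.

Follow the trajectory of each walk from its state at time $\sigma$ for as long as its head stays in $O$. Let $\mathrm{Bad}$ be the event that one of these two trajectories

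1. visits both zones, or
2. shows a forbidden pattern on $J_l$ or $J_u$ at a time when it has crossed that interval.

During the first $w$ steps of a trajectory, any two head positions differ by at most $\kappa$. By Lemma 2, the remainder is a fresh walk.

In case 1, the fresh walk comes within distance $\kappa$ of both zones before leaving $O$. For each of the two walks and each order of the visits, the strong Markov property and (1) bound the probability by
$$\frac{k+2\lambda+3\kappa}{u-l+k-2\lambda}\le\frac{2k}{u-l}.$$

In case 2, say for $J_l$, the fresh walk crosses $[l+2\kappa,\ l+\lambda-\kappa]$ and shows a prescribed pattern there. Lemma 9 applies with $L=l-k-\kappa$. There are twelve choices of walk, interval and pattern. Altogether,
$$\Pr[\mathrm{Bad}]\le\frac{8k}{u-l}+12\,\varepsilon(\lambda)\le10^{-4}.$$

*Step 2: a retreat leaves a trace in the log.* Assume that $\tau<\infty$ and that $\mathrm{Bad}$ fails. Say that the hull *retreats* if at time $\tau$ its left endpoint exceeds $l+\lambda$, or its right endpoint is below $u-\lambda$.

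If it does not retreat, then the endpoint that moved by at least $k$ moved outward. Hence

$$M_\tau\ge u-l+k-\lambda\ge M_\sigma+18\lambda.\tag{5}$$

Suppose that it retreats on the left. The other case is the same, with row $l$ of $\Gamma$ in place of row $u$. At time $\tau$, both heads are to the right of $J_l$, and $a_\tau=b_\tau$ on $J_l$. By (a), some head was at a position $\le l+\kappa$ during $[\sigma,\tau)$. Its walk, which we call $W$, has therefore crossed $J_l$.

The other walk must also have visited the left zone. Otherwise its tape on $J_l$ would be unchanged, and $W$ would show the forbidden pattern $a_\sigma$ or $b_\sigma$ at time $\tau$.

Since both walks visit the left zone, neither visits the right zone. So throughout $[\sigma,\tau]$, the right endpoint is $u$ and $\delta(u)=1$. In every round we have $\beta(u)=0$ and $\Xi(u,\cdot)=0$. By (3), row $u$ of $\Gamma$ changes by exactly $\alpha$ in each round. Summing over the rounds,
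$$\Gamma_\tau(u,\cdot)=\Gamma_\sigma(u,\cdot)+a_\sigma+a_\tau.$$

If this row vanished on $J_l$, then both tapes would equal $a_\sigma+\Gamma_\sigma(u,\cdot)$ on $J_l$, and $W$ would again show a forbidden pattern. So $\Gamma_\tau(u,j)=1$ for some $j\in J_l$, and

$$M_\tau\ge u-l-\lambda\ge M_\sigma-2\lambda.\tag{6}$$

Moreover, the right endpoint did not move, so the left endpoint moved inward by at least $k$. Both heads are thus at positions $\ge l+k$ at time $\tau$.

*Step 3: retreats are not too likely.* Let $\sigma'$ be the first time from $\sigma$ on at which some head is outside $(l+\kappa,u-\kappa)$. Select such a head by a fixed rule.

If the hull retreats on the left and $\mathrm{Bad}$ fails, then Step 2 shows that $\sigma'<\tau$ and that the selected head is at a position $\le l+\kappa$. That head must then enter $[l+k,\infty)$ before $(-\infty,l-k-\kappa]$. A retreat on the right requires the selected head to be on the right and to make the mirror journey.

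The side is known at time $\sigma'$, so only one of these journeys has to be considered. After $w$ steps, the selected head has moved by at most $\kappa$. Lemma 2 at time $\sigma'$ and (1) give
$$\Pr[\tau<\infty,\ \text{retreat},\ \text{not Bad}]\le\frac{k+4\kappa}{2k+\kappa}\le0.6.$$

*Step 4: the expectation.* Use (4) on $\mathrm{Bad}$, and (5) or (6) otherwise. The expectation in the lemma, divided by $e^{-M_\sigma/(10\lambda)}$, is at most
$$10^{-4}e^{6}+e^{-1.8}+0.6\,e^{0.2}<1.\qquad∎$$

### 5.3 The Lower Bound

**Theorem 11.** *For admissible $\mu$, there is a constant $C$ such that for all $n,w\ge1$, every $w$-coupling of the $\mu$-walks from $o_0$ and $o_n$ meets with probability at most $e^{-n/(Cw)}$.*

*Proof.* Start at any stopping time with size $M\ge M_*$. Wait until the pair is exposed, and then continue until the time $\tau$ of Lemma 10. Repeat these two stages as long as the size at the end is at least $M_*$.

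By (b), the size is constant while we wait. By Lemma 10, there is no meeting during the second stage. So a meeting requires some repetition to end with size below $M_*$.

Record the value of $e^{-M_t/(10\lambda)}$ at the end of each repetition, using $0$ if the repetition never ends. By Lemma 10, these values form a nonnegative supermartingale. The maximal inequality shows that the conditional probability of a later meeting is at most

$$e^{-(M-M_*)/(10\lambda)}.\tag{7}$$

If $n\ge2M_*$, applying (7) at time $0$ gives the bound $e^{-n/(20\lambda)}$.

Now let $n<2M_*$. Let $\Delta_t$ be $n$, plus the total head displacement of all increments drawn so far for the second walk, minus the same total for the first. This is a martingale with jumps of size at most $2\kappa$. It is within $2\kappa$ of $y-x$, and it equals $0$ at a meeting.

Stop it at the first time $\zeta$ at which the walks meet or $|\Delta_t|\ge2M_*+2\kappa$. The stopped martingale is bounded by $2M_*+4\kappa$, so it converges, and its limit has mean $n$. Therefore
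$$\Pr[\text{no meeting up to time }\zeta]\ge\frac{n}{2M_*+4\kappa}.$$

On this event, either $\zeta=\infty$ and the walks never meet, or $M_\zeta\ge2M_*$. In the latter case, (7) bounds the probability of a later meeting by $1/2$. So the walks meet with probability at most
$$1-\frac{n}{4M_*+8\kappa}\le e^{-n/(4M_*+8\kappa)}.$$

Since $\kappa$, $\lambda$ and $M_*$ are constant multiples of $w$, the theorem follows. ∎

Proposition 6 transfers the bound to the logic.

**Corollary 12.** *Let $\mu$ be admissible. For all $n,w,T\ge1$, any two implementations with window $w$ of $T$ steps of the $\mu$-walks from $o_0$ and $o_n$ have certified distance at least $1-e^{-n/(Cw)}$.*

Their true distance is $O(nT^{-1/8})$. Thus even for the fixed pair $o_0,o_1$, no bounded window yields a proof of convergence.

*Remark.* For fixed $w$, the exponent in Theorem 11 has the right order in $n$. With probability $e^{-O(n)}$, the first of two independent walks follows a shortest word for $o_n$ while the second stands still.

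## 6. Application: Unbounded Hoisting

We now show that the window only needs to grow, and that its rate of growth is irrelevant. In this section we assume that distribution expressions can describe the couplings defined below.

**Theorem 13.** *Let $\mu$ be admissible, let $n\ge1$, and let $w_1\le w_2\le\cdots$ be positive integers. The certified distance between the runs of $\mathsf{walk}(w_1,\dots,w_N)$ from $o_0$ and $o_n$ tends to $0$ as $N\to\infty$ if and only if the sequence $(w_j)$ is unbounded. In that case it tends to $0$ for every pair of initial states.*

*Proof.* The bounded case is Corollary 12. Suppose that $w_j\to\infty$.

We apply the synchronous loop rule [While-S], with the invariant that the two loop counters agree, and use [Rand] once per block. It remains to choose the coupling of one block as a function of its length and the current states $X$ and $Y$. Put $z=YX^{-1}$. This element does not change while the walks use equal increments. There are three cases.

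*The heads differ, that is, $z\notin G_1$.* Draw pairs of increments independently until the heads coincide, and use equal increments for the rest of the block. Until then, the difference of the heads is a symmetric walk with bounded steps. Its steps generate $\mathbb Z$, because $\operatorname{supp}\mu$ contains $1$ and generates $G$. So almost surely $z$ enters $G_1$ after finitely many blocks.

*We have $z\in G_i\setminus G_{i+1}$, with $i\in\{1,2\}$.* Let $v$ be the first word over $\operatorname{supp}\mu$ with product $z$, in some fixed enumeration, and let $\ell$ be its length. Let $\eta>0$ be the smaller of the probabilities of the words $v$ and $1^\ell$.

Use equal increments, except for at most one *attempt* per block. The attempt is made at the first time in the block when the heads are at $0$ and at least $\ell$ steps remain. It draws the next $\ell$ increments of the two walks as $(v,1^\ell)$ with probability $\eta$, and as $(1^\ell,v)$ with probability $\eta$. The remaining mass is the same on both sides, and is placed on pairs of equal words.

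At an attempt we have $X\in G_1$ and $Y=zX$. Modulo $G_{i+1}$, the element $z$ commutes with $X$ and satisfies $z^2=1$. So both unequal outcomes, $(Xz,zX)$ and $(X,zXz)$, make the states agree modulo $G_{i+1}$. Each attempt thus succeeds with conditional probability $2\eta$, and a failed attempt leaves $z$ unchanged.

The head is recurrent and $\mu(1)>0$. So almost surely it stays at $0$ for $\ell$ consecutive times infinitely often. Once all blocks have length at least $\ell$, any $\ell$ consecutive times include one with at least $\ell$ steps remaining in its block. Hence attempts continue until one succeeds, and almost surely $z$ enters $G_{i+1}$.

*We have $z=1$.* Use equal increments.

Almost surely $z$ reaches $G_3=\{1\}$ and stays there. The product for $N$ blocks runs the first $N$ blocks of this coupling, so the probability that its outputs differ tends to $0$. ∎

*Remark.* The window needed to certify a distance of at most $\epsilon\le1/2$ between the runs from $o_0$ and $o_n$ is polynomial in $n/\epsilon$. Corollary 12 requires $w=\Omega(n/\epsilon)$, regardless of $T$. Conversely, $w=O((n/\epsilon)^8)$ suffices by Theorem 8: couple the first blocks so that their final states are maximally coupled, and use equal increments afterwards.

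## 7. Related Work

The logic, its asynchronous loop rule and the question about hoisting are due to Barthe, Grégoire, Hsu and Strub [4]. Hsu's thesis [15] gives a longer account. The difficulty of relating samplings made at different times is well known, and it motivates the presampling tapes of Gregersen et al. [12]. Avanzini et al. [2] and Sun, Kulicki and Jiang [20] obtain completeness theorems for relational logics by reasoning about expectations. Our lower bound does not apply to those systems, or to extensions of ×pRHL with unrestricted program rewriting.

The closest lower bound is that of Kumar and Ramesh [18], who separate causal coupling time from mixing time for a chain on matchings. Burdzy and Kendall [8] give chains with no Markovian coupling that attains the optimal exponential rate. Banerjee and Kendall [3] prove a related result for the Kolmogorov diffusion, and recover the optimal rate with a coupling that looks ahead. Bou-Rabee, Cox and Schieven [7] rule out asymptotically optimal Markovian couplings for kinetic Langevin dynamics with a quadratic potential.

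These results concern the speed of synchronous couplings of a given process. Theorem 11 rules out almost sure meeting altogether, allows pausing and any bounded look-ahead, and holds for every admissible step distribution on one group. We know of no earlier example with these properties. A related obstruction in ergodic theory is the theorem of Heicklen and Hoffman [14] that the filtration of random walk in random scenery is not standard.

Lamplighter walks and the entropy method go back to Kaimanovich and Vershik [16], and $G$ is a variant of the solvable groups of Hall [11]. Qualitative convergence on groups of this kind is not new; see Erschler and Frisch [9] and Gournay [10] for general criteria. The coupling in Theorem 13 combines two familiar ideas: exchanging equal masses between two outcomes, as in the Mineka coupling [19], and matching the components of a process in stages [5, 17].

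## 8. Conclusion and Future Directions

For admissible walks on $G$, what ×pRHL can prove depends on how far the samplings have been hoisted. The walks converge at a polynomial rate. Every bounded window leaves a positive certified distance between runs started from $o_0$ and $o_n$, while any growing block length removes it. An extension of the logic that proves convergence for all convergent random walks must therefore go beyond couplings with a bounded window.

Two questions remain open. The necessary window lies between the first and the eighth power of $n/\epsilon$, and we have not determined the exponent. Also, our argument relies on log entries arbitrarily far from the diagonal. It would be interesting to know whether a finitely presented group can show the same behaviour.
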